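# Weak but Not Strong Convergence for a Forced Capillarity Equation, an Exact Criterion for Weighted Convex Energies, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection steps are added to proximal and inertial algorithms to force strong convergence, and capillarity problems are a standard application. We study whether such steps are needed. For every $d\ge2$ we construct a smooth forcing term for which the capillarity equation without gravity on $\mathbb R^d$ has a smooth bounded equilibrium with the following property. Under the $L^2$-gradient flow, every square-integrable perturbation tends to zero weakly, but an open dense set of perturbations do not tend to zero in norm. The same holds for the total variation flow with this forcing, and for the proximal point and inertial mid-point algorithms with constant step size. We then prove an exact criterion for strictly convex $L\in C^1(\mathbb R^d)$, $d\ge2$. The flows and algorithms of the energies $\int(\omega L(\nabla u)+fu)$ converge strongly, for all smooth positive weights $\omega$ and all smooth equilibria, if and only if the sections of $L$ are symmetric up to a fixed factor. For capillarity systems of $p$-Laplacian type with $p>1$, projections are unnecessary on every open set.

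**Keywords:** m-accretive mapping; gradient flow; inertial mid-point method; strong convergence; capillarity equation; total variation flow

**MSC:** 47H05; 47H20; 47J25; 35K93; 35B40

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space, and let $\Phi:H\to[0,+\infty]$ be convex and lower semicontinuous with $\Phi(0)=0$. The subdifferential $\partial\Phi$ is m-accretive, and its zero points are the minimizers of $\Phi$. They can be approached along the gradient flow

$$w'(t)+\partial\Phi(w(t))\ni0. \tag{1}$$

In 1975, Bruck [1] proved that every solution of (1) converges weakly to a minimizer, and that the convergence is strong if $\Phi$ is even. Okochi [2] weakened the evenness assumption. Strong convergence also holds when bounded parts of the sublevel sets are compact [3]. Rockafellar [4] proved weak convergence of the proximal point algorithm and asked whether it is always strong.

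In 1978, Baillon [5] constructed a function on $\ell^2$ for which (1) does not converge strongly. Güler [6] used it to answer Rockafellar's question in the negative. Further examples come from Hundal's cone [7,8], and Krengel and Lin [9] gave related examples for averages of order-preserving mappings. These mappings were all designed for the purpose. We know of no earlier example of the form (1) in which $\partial\Phi$ is a classical differential operator.

The counterexamples led to algorithms that force strong convergence by projecting onto intersections of half-spaces, such as that of Solodov and Svaiter [10]. In 2019, Wei, Shang and Agarwal [11] combined such projections with inertial and mid-point steps and applied the result to capillarity systems. For a single subdifferential, their mid-point method without its projection, viscosity and error terms is

$$\begin{cases}u_0,u_1\in H,\\ v_n=u_n+\theta_n(u_n-u_{n-1}),\\ u_{n+1}=(1-\beta)v_n+\beta(I+\lambda\partial\Phi)^{-1}\big(\frac{v_n+u_{n+1}}2\big),\quad n\ge1.\end{cases} \tag{2}$$

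We always take $\lambda>0$, $0<\beta\le1$ and $0\le\theta_n\le\theta<1$. The case $\beta=1$ is the inertial proximal algorithm of Alvarez and Attouch [12] with step $2\lambda$. If also $\theta_n\equiv0$, it is the proximal point algorithm.

The systems in [11] are posed on bounded domains and are strongly accretive, so they do not show whether the projections are ever needed for a capillarity problem. The question has content only when compactness and strong accretivity are both absent. This paper has three aims:

1. to show that, for $d\ge2$ and a suitable smooth $f$, strong convergence of (1) and (2) fails on an open dense set of initial values for the capillarity equation without gravity,
$$u_t=\operatorname{div}\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}-f(x),\qquad x\in\mathbb R^d \tag{3}$$
(Theorem 1);
2. to find, for $d\ge2$, all strictly convex $L\in C^1(\mathbb R^d)$ for which
$$u_t=\operatorname{div}\big(\omega(x)\nabla L(\nabla u)\big)-f(x),\qquad x\in\mathbb R^d, \tag{4}$$
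converges strongly for every smooth positive weight $\omega$ and every smooth equilibrium (Theorem 2);
3. to show that the operators of $p$-Laplacian type in [11] need no projections on any open set (Theorem 3).

The sufficiency in Theorem 2 rests on the argument of Bruck and Okochi. The main new results are Theorem 1 and the necessity in Theorem 2. We first fix the meaning of (3) and (4).

**Definition 1.** *An integrand is a continuous function $F:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ such that $F(x,\cdot)$ is convex and vanishes exactly at $0$. Its conjugate is $F^*(x,\sigma)=\sup_\eta\{\sigma\cdot\eta-F(x,\eta)\}$. We write $\Phi_F$ for the lower semicontinuous envelope in $L^2(\mathbb R^d)$ of $w\mapsto\int F(x,\nabla w)\,dx$, defined on the space $\mathrm{Lip}_c$ of compactly supported Lipschitz functions.*

**Definition 2.** *For convex $L\in C^1(\mathbb R^d)$, put*

$$D_L(\xi;\eta)=L(\xi+\eta)-L(\xi)-\nabla L(\xi)\cdot\eta .$$

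*We call $L$ balanced if there is $\alpha\in(0,1]$ such that $D_L(\xi;-\alpha\eta)\le D_L(\xi;\eta)$ for all $\xi,\eta$.*

Equivalently, every section $S=\{\eta:D_L(\xi;\eta)\le t\}$ satisfies $-\alpha S\subset S$. Conditions of this kind are familiar from the theory of the Monge–Ampère equation [13], but nothing from that theory is used here.

A smooth function $U$ is an equilibrium of (4) when $f=\operatorname{div}(\omega\nabla L(\nabla U))$. For $w\in\mathrm{Lip}_c$, replacing $U$ by $U+w$ then increases the energy by $\int F(x,\nabla w)\,dx$, where

$$F(x,\eta)=\omega(x)D_L(\nabla U(x);\eta). \tag{5}$$

As usual for energies of linear growth [14,15], a solution of (3) or (4) means $u=U+w$, where $w$ solves (1) for the relaxed energy $\Phi_F$.

**Definition 3.** *The energy $\Phi_F$ has property (W) if the following hold.*

*(W1) All solutions of (1) and all sequences (2) converge weakly to $0$.*

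*(W2) There is an open dense set of initial values in $L^2(\mathbb R^d)$ for which (1) does not converge strongly. The same is true of (2) with $u_0=u_1$, for each choice of $\lambda,\beta,\{\theta_n\}$.*

*(W3) For each $\delta>0$, some solution of (1) with $0\ne w(0)\in C_c^\infty$ satisfies $\|w(t)\|\ge(1-\delta)\|w(0)\|$ for all $t\ge0$.*

**Lemma 1.** *(see [1,3]) For $w(0)$ in the closure of the domain of $\Phi$, equation (1) has a unique continuous solution that is locally Lipschitz on $(0,\infty)$. Both $\|w(t)\|$ and $\Phi(w(t))$ are non-increasing, $\int_0^\infty\|w'\|^2dt\le\Phi(w(0))$, and $w(t)$ converges weakly to a minimizer.*

**Lemma 2.** *(see [16], Chapter 17) Let $K\subset\mathbb R^d$ be open and connected. Every function in $C_c^\infty(K)$ with integral zero is the divergence of a field in $C_c^\infty(K;\mathbb R^d)$.*

**Lemma 3.** *Let $F$ be an integrand.*

*(i) If $q$ is a bounded, compactly supported field with $\operatorname{div}q\in L^2$, then for all $w\in L^2$,*

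$$\Phi_F(w)\ge\langle\operatorname{div}q,w\rangle-\int F^*(x,-q)\,dx .$$

*(ii) $0\le F^*(x,\sigma)=o(|\sigma|)$ as $\sigma\to0$, locally uniformly in $x$.*

*(iii) The only minimizer of $\Phi_F$ is $0$.*

**Proof.** For $w\in\mathrm{Lip}_c$, Fenchel's inequality bounds $\int F(x,\nabla w)\,dx$ below by the right side of (i). That side is continuous in $w$, so the bound passes to the envelope.

Given $r>0$ and a compact set of points $x$, there is $c>0$ with $F(x,\eta)\ge c|\eta|$ for $|\eta|=r$, and hence, by convexity, for $|\eta|\ge r$. Thus $F^*(x,\sigma)\le r|\sigma|$ for $|\sigma|\le c$, which is (ii).

If $\Phi_F(w)=0$, apply (i) to $\pm tq$ with $q\in C_c^\infty$ and let $t\downarrow0$. By (ii), $\langle\operatorname{div}q,w\rangle=0$. So $w$ is constant, and therefore zero. $\square$

## 2. Some Convergence and Divergence Theorems

### 2.1. Inertial Mid-Point Sequences and Almost Even Energies

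The following notion lets us treat (1) and (2) together. A *quasi-trajectory of size $R$* is a pair $(y,\tilde y)$ of $H$-valued functions on $[0,\infty)$, with $y$ continuous and locally absolutely continuous on $(0,\infty)$ and $\tilde y$ measurable, such that

$$-y'\in\partial\Phi(\tilde y)\ \text{ a.e.},\qquad \sup_t\|y(t)\|^2+\int_0^\infty\big(\langle-y',\tilde y\rangle+\|\tilde y-y\|^2\big)\,dt\le R^2 .$$

Note that $\langle-y',\tilde y\rangle\ge\Phi(\tilde y)\ge0$. A solution of (1) gives a quasi-trajectory $(w,w)$ of size $2\|w(0)\|$. The next lemma is a version of the classical comparison between discrete and continuous time; see [6,17].

**Lemma 4.** *Let $\{u_n\}$ be generated by (2), and put $R_0=\|u_0\|+\|u_1\|$. With $C$ depending only on $\lambda,\beta,\theta$, the following hold.*

*(i) $\sup_n\|u_n\|\le CR_0$, and all weak cluster points of $\{u_n\}$ minimize $\Phi$.*

*(ii) There is a quasi-trajectory of size $CR_0$ with $\limsup_t\|y(t)\|=\limsup_n\|u_n\|$, and with $y(0)=u_1$ if $u_0=u_1$.*

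*(iii) If all solutions of (1) converge strongly, then so does $\{u_n\}$.*

**Proof.** Put $\lambda'=2\lambda/(2-\beta)$ and $\tilde u_n=(I+\lambda'\partial\Phi)^{-1}v_n$. The implicit equation in (2) is equivalent to $u_{n+1}=(1-\beta)v_n+\beta\tilde u_n$. Set

$$g_n=(v_n-\tilde u_n)/\lambda'\in\partial\Phi(\tilde u_n),\qquad d_n=u_n-u_{n-1},\qquad s=\beta\lambda',\qquad \mu=\lambda'-s .$$

Then $d_{n+1}=\theta_nd_n-sg_n$ and $u_{n+1}=\tilde u_n+\mu g_n$. For $E_n=\Phi(\tilde u_n)+\frac\mu2\|g_n\|^2$ and $n\ge2$, convexity gives

$$s(E_n-E_{n-1})\le s\langle g_n,d_{n+1}\rangle\le\tfrac\theta2\big(\|d_n\|^2-\|d_{n+1}\|^2\big)-(1-\theta)\|d_{n+1}\|^2 .$$

Also $\|\tilde u_1\|+\|g_1\|\le CR_0$ and $\Phi(\tilde u_1)\le\langle g_1,\tilde u_1\rangle$. Hence

$$\sup_nE_n+\sum_n\big(\|d_n\|^2+\|g_n\|^2\big)\le CR_0^2. \tag{6}$$

Let $r_n=\theta_n+\theta_n\theta_{n+1}+\cdots\le\theta/(1-\theta)$ and $y_n=u_n+r_nd_n$. Since $r_n=\theta_n(1+r_{n+1})$, we have $y_{n+1}-y_n=-s(1+r_{n+1})g_n$. Put $t_1=0$ and $t_{n+1}=t_n+s(1+r_{n+1})$. On $[t_n,t_{n+1})$ define $y(t)=y_n-(t-t_n)g_n$ and $\tilde y(t)=\tilde u_n$. There,

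$$\|y-\tilde y\|+\|y-u_n\|\le C(\|d_n\|+\|g_n\|).$$

So $\int_0^\infty(\|y'\|^2+\|y-\tilde y\|^2)\,dt\le CR_0^2$ by (6). The identity

$$\tfrac12\|y(t)\|^2+\int_0^t\langle-y',\tilde y\rangle=\tfrac12\|y(0)\|^2+\int_0^t\langle-y',\tilde y-y\rangle$$

now proves (ii) and the bound in (i). Since $\Phi(\tilde u_n)\le\langle g_n,\tilde u_n\rangle\to0$, the rest of (i) follows.

For (iii), let $w$ solve (1) with $w(t_n)=\tilde u_n$. Monotonicity gives

$$\frac{d}{dt}\tfrac12\|w-y\|^2\le\langle\tilde y-y,w'-y'\rangle .$$

By Lemma 1 and (6), $\sup_{t\ge t_n}\|w-y\|\to0$ as $n\to\infty$. Thus $y(t)$ is Cauchy as $t\to\infty$, and so is $\{u_n\}$. $\square$

**Proposition 1.** *Suppose that $\Phi(-\alpha w)\le\Phi(w)$ for some $\alpha>0$ and all $w\in H$. Then all solutions of (1) and all sequences (2) converge strongly to minimizers.*

**Proof.** We recall the argument of [1,2]. For $0<t\le T$, we have $\Phi(-\alpha w(T))\le\Phi(w(t))$. The subgradient inequality then shows that $\|w(t)+\alpha w(T)\|$ is non-increasing on $(0,T]$. Expanding $(1+\alpha)^2\|w(T)\|^2\le\|w(t)+\alpha w(T)\|^2$ gives

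$$\alpha\|w(t)-w(T)\|^2\le(1+\alpha)\big(\|w(t)\|^2-\|w(T)\|^2\big).$$

So $w(t)$ is Cauchy. Lemma 4 gives the assertion for (2). $\square$

### 2.2. A Planar Network and a Criterion for Property (W)

To prevent strong convergence, we carry a profile to infinity without letting it spread. Mass will move only between places where the profile has almost the same value, as in a counter-current heat exchanger. As in Baillon's example, successive moves happen on widely separated time scales.

**The graph.** For $n\ge1$, put $M=2^n$, $M'=2^{n+1}$ and

$$X_n(i,j)=(6n,0)+\frac{i}{M+1}(1,1)+\frac{j}{M'+1}(1,-1).$$

*Stage $n$* consists of the following directed segments, for $1\le i\le M$ and $1\le j\le M'$:

- the *row edges* $X_n(i,j-1)\to X_n(i,j)$;
- the *column edges* $X_n(i,j)\to X_n(i+1,j)$.

The points $X_n(i,j)$ with these indices are called *junctions*.

The exit $X_n(M+1,j)$ and the entrance $X_{n+1}(M'+1-j,0)$ lie at the same height. We regard the horizontal segment between them as one vertex, a *room of generation $n+1$*. The rooms of generation $1$ are horizontal segments of length $4$ with right endpoints $X_1(i,0)$.

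This is a locally finite planar drawing without crossings. Rooms of generation $n$ have length at least $4$ and spacing $1/(2^n+1)$, so they can be thickened to disjoint sets of area $2^{-n}$. In stage $n$, let $A_i$ be the room containing $X_n(i,0)$ and $B_j$ the room containing $X_n(M+1,j)$.

**The moves.** Number the triples $(n,i,j)$ lexicographically by $k=1,2,\dots$, and call them *moves*. Whenever $k$ is given, $n=n(k)\le k$ denotes its stage. Put

$$\varepsilon_k=2^{-k},\qquad \kappa_k=n2^{1-n}.$$

Let $e_k$ be the row edge ending at $X_n(i,j)$. Let $\Gamma_k$ be the path that follows row $i$ from $A_i$ to $X_n(i,j)$, and then column $j$ to $B_j$.

With $I_i=[\frac{i-1}M,\frac iM]$ and $J_j=[\frac{j-1}{M'},\frac j{M'}]$, set

$$a(i,j)=M\int_{I_i}\Big(x-\frac j{M'}\Big)_+dx,\qquad b(i,j)=M'\int_{J_j}\Big(\frac iM-y\Big)_+dy .$$

At the start of stage $n$, the room $A_i$ has the value $a(i,0)=(i-\frac12)/M$, and all other rooms have the value $0$. Move $k$ lowers $A_i$ from $a(i,j-1)$ to $a(i,j)$, and raises $B_j$ from $b(i-1,j)$ to $b(i,j)$. These changes equal $Mm_k$ and $M'm_k$, where

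$$m_k=\big|\{(x,y)\in I_i\times J_j:\ y\le x\}\big|.$$

The $m_k$ of each stage add up to $\frac12$. At the end of the stage, every $A_i$ has the value $0$ and $B_j$ has the value $1-(j-\frac12)/M'$. These are the starting values of stage $n+1$.

Let $P_k^-$ and $P_k^+$ denote the values of the rooms before and after move $k=(n,i,j)$. Extend them to the junctions of stage $n$ by

$$P_k^\pm\big(X_n(i',j')\big)=\begin{cases}0,&i'<i,\\ P_k^\pm(A_i),&i'=i,\ j'<j,\\ P_k^\pm(B_{j'}),&\text{otherwise},\end{cases}$$

and by $0$ to all other junctions. All values lie in $[0,1]$. The *drop* $\Delta_k^\pm(e)$ is the value at the tail of $e$ minus the value at its head.

**Lemma 5.** *We have $|\Delta_k^\pm(e_k)|\le2^{1-n}$. Moreover, $\Delta_k^\pm(e)\le0$ if $e$ is a column edge or if $e=e_l$ with $l<k$.*

**Proof.** The drop on $e_k$ is $P_k^\pm(A_i)-P_k^\pm(B_j)$. Both terms are averages of $(x-y)_+$ over sides of $I_i\times J_j$, so they differ by at most $1/M+1/M'$.

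Each of the other edges in the statement has value $0$ at its tail or equal values at its ends, except for the column edges leaving $X_n(i,j')$ with $j'<j$. For these,

$$P_k^\pm(A_i)\le a(i,j')\le\Big(\frac iM-\frac{j'}{M'}\Big)_+\le b(i,j')=P_k^\pm(B_{j'}).\qquad\square$$

We say that a move of stage $n$ *involves* the edges of stages $n-1,n,n+1$ and their end vertices. Each move involves finitely many objects, and each object is involved in finitely many moves. This gives a selection principle that we use repeatedly.

**(S)** Suppose that a non-negative quantity attached to each object can be made arbitrarily small. Then, simultaneously for all $k$, the sum over the objects involved in move $k$ can be made smaller than any prescribed positive number depending on $k$.

Now suppose that the rooms $v$ of generation $n$ are represented by sets $K_v\subset\mathbb R^d$ of measure $2^{-n}$, all of these sets being disjoint. Put

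$$Y_k^\pm=\sum_{v\text{ room}}P_k^\pm(v)\mathbf 1_{K_v},\qquad \pi_k=M\mathbf 1_{K_{A_i}}-M'\mathbf 1_{K_{B_j}} .$$

Then $Y_k^+=Y_{k+1}^-$, $Y_k^--Y_k^+=m_k\pi_k$ and $\|\pi_k\|^2=3\cdot2^n$. Let $k_n$ be the first move of stage $n$, and put $\varphi_n=Y_{k_n}^-$. The $\varphi_n$ are orthogonal and $\|\varphi_n\|^2\to\frac13$, so $\varphi_n\rightharpoonup0$.

**Proposition 2.** *Let $F$ be an integrand. Suppose that there are a constant $C$ and, for each move $k$, a number $c_k\in(0,4^{-k}]$, functions $z_k^\pm\in\mathrm{Lip}_c$ and a bounded, compactly supported field $Q_k$ such that*

$$\|z_k^\pm-Y_k^\pm\|+\|\operatorname{div}Q_k-\pi_k\|\le C\varepsilon_k, \tag{7}$$

$$\int F(x,n\nabla z_k^\pm)\,dx+\int F^*(x,-c_kQ_k)\,dx\le Cc_k(\kappa_k+\varepsilon_k). \tag{8}$$

*Then $\Phi_F$ has property (W).*

**Proof.** Property (W1) follows from Lemmas 1, 3 and 4. The rest takes two steps. The use of duality in the first is in the spirit of the Brézis–Ekeland principle [18].

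Step 1. There are numbers $\delta_N\to0$ such that every quasi-trajectory of size $R$ satisfies

$$\limsup_{t\to\infty}\|y(t)\|\ge\sqrt3\,\big(\langle y(0),\varphi_N\rangle-\delta_N(1+R^2)\big)\qquad\text{for all }N. \tag{9}$$

Divide $[0,\infty)$ into consecutive intervals of lengths $\tau_k=nm_k/c_k$, $k\ge k_N$. These lengths have infinite sum. On the interval of move $k$, let $z(t)$ run linearly from $z_k^-$ to $z_k^+$. If $m_k=0$, this is a jump. By (7), the jumps within or just after move $k$ have norm at most $2C\varepsilon_k$. If $m_k>0$, then

$$z'=-\frac{c_k}n\operatorname{div}Q_k+\rho_k,\qquad \tau_k\|\rho_k\|\le3C\varepsilon_k .$$

The subgradient inequality and Lemma 3 give

$$\langle y',nz\rangle\ge\Phi_F(\tilde y)-\Phi_F(nz)+\langle y',\tilde y\rangle,$$

$$\Phi_F(\tilde y)\ge c_k\langle\operatorname{div}Q_k,\tilde y\rangle-\int F^*(x,-c_kQ_k)\,dx .$$

Add these, divide by $n$, and use convexity and (8). We obtain

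$$\frac d{dt}\langle y,z\rangle\ge-\frac{Cc_k}n(\kappa_k+\varepsilon_k)-\frac1n\langle-y',\tilde y\rangle-\frac{c_k}n\|\operatorname{div}Q_k\|\,\|\tilde y-y\|-R\|\rho_k\| .$$

Integrate and include the jumps. At every time, $\langle y(0),\varphi_N\rangle-\langle y(t),z(t)\rangle$ is at most

$$C\sum_{k\ge k_N}m_k(\kappa_k+\varepsilon_k)+\frac{R^2}N+R\Big(\sum_{k\ge k_N}c_k\|\operatorname{div}Q_k\|^2\Big)^{1/2}+6CR\sum_{k\ge k_N}\varepsilon_k .$$

All three series converge, since $\sum_km_k\kappa_k=\sum_nn2^{-n}$ and $c_k\|\operatorname{div}Q_k\|^2=O(2^{-k})$. At the ends of the stages, $\|z(t)\|$ tends to $1/\sqrt3$. This proves (9).

Step 2. Properties (W2) and (W3) hold.

For (1), and for (2) with $u_0=u_1$, we may take $R^2=C_1\|y(0)\|^2$, where $C_1$ depends only on the method. By (9), strong convergence fails for initial values in the open set

$$\bigcup_N\big\{w:\ \langle w,\varphi_N\rangle>\delta_N(1+C_1\|w\|^2)\big\}.$$

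For any $w$ and any $t>0$, this set contains $w+t\varphi_N$ for large $N$. It is therefore dense.

Finally, take $w(0)\in C_c^\infty$ with $\|w(0)-\varphi_N\|\le1/N$. As $N\to\infty$, we have $\|w(0)\|\to1/\sqrt3$, while (9) gives $\lim_t\|w(t)\|\ge1/\sqrt3-o(1)$. Since $\|w(t)\|$ is non-increasing, (W3) follows. $\square$

### 2.3. The Capillarity Equation and the Total Variation Flow

**Theorem 1.** *Let $d\ge2$, $L(\xi)=\sqrt{1+|\xi|^2}$ and $T=\nabla L$. There is $U\in C^\infty(\mathbb R^d)$ with $0\le U\le2$ such that both $\Phi_F$ and $\Phi_G$ have property (W), where*

$$F(x,\eta)=D_L(\nabla U(x);\eta),\qquad G(x,\eta)=|\eta|-T(\nabla U(x))\cdot\eta .$$

*For the smooth function $f=\operatorname{div}T(\nabla U)$, these are the energies of (3), with $u=U+w$, and of the total variation flow $w_t=\operatorname{div}(\nabla w/|\nabla w|)-f$.*

**Proof.** We have $F\le G$, and hence $G^*\le F^*$. So in (8) it suffices to estimate the first term for $G$ and the second for $F$. The function $G(x,\cdot)$ is sublinear, and

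$$0\le G(x,\eta)\le2|\eta|,\qquad G(x,\nabla U(x))\le1. \tag{10}$$

The second inequality is the key: a perturbation that rises together with a thin cliff of $U$ costs almost no energy. We take $d=2$ until Step 6.

Step 1. Construction of the cells.

At the midpoint of each edge $e$, take orthonormal coordinates $(s,t)$ with $s$ increasing along $e$. Choose small disjoint squares $O_e=(-r_e,r_e)^2$. Thicken each vertex $v$, together with its half-edges, to a bounded connected open set $K_v$, called its *cell*.

The cells are to be pairwise disjoint and locally finite. Inside $O_e$, the cell of the tail is $\{s<-|t|\}$, the cell of the head is $\{s>|t|\}$, and there is no other cell. Room cells of generation $n$ have area $2^{-n}$. By (S), we may assume that the junction cells and squares involved in move $k$ have total area at most $\varepsilon_k^2$.

For numbers $0<\delta_e<r_e/2$, to be fixed in Step 2, let $\Omega$ be the union of the cells and the squares $(-\delta_e,\delta_e)^2$. Removing the *doors* $\{0\}\times(-\delta_e,\delta_e)$ splits $\Omega$ into open sets $\Omega_v\supset K_v$.

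Step 2. Construction of $Q_k$, $c_k$ and $\delta_e$.

Fix a smooth $\Psi$ with $0\le\Psi'\le2$, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. Take $\chi_e\in C_c^\infty(-r_e,r_e)$ with values in $[0,1]$ and $\chi_e=1$ on $[-r_e/2,r_e/2]$. On $O_e$ put

$$\psi_e=\Psi\Big(\frac t{\max\{|s|,\delta_e\}}\Big),\qquad V_e=\chi_e(s)\,(\partial_t\psi_e,-\partial_s\psi_e),$$

and put $V_e=0$ elsewhere. This field has compact support in $\Omega$, and $|V_e|\le3/\max\{|s|,\delta_e\}$. Its divergence $\chi_e'\partial_t\psi_e$ is smooth and does not depend on $\delta_e$. The divergence is compactly supported in the two adjacent cells, with integral $1$ over the tail cell and $-1$ over the head cell.

Choose $\tilde\pi_k\in C_c^\infty(K_{A_i}\cup K_{B_j})$ with integrals $1$ and $-1$ over these two cells, and with $\|\tilde\pi_k-\pi_k\|\le\varepsilon_k$. Apply Lemma 2 in each cell along $\Gamma_k$. We get a smooth field $W_k$, compactly supported in those cells and independent of all $\delta_e$, such that

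$$Q_k=W_k+\sum_{e\in\Gamma_k}V_e\qquad\text{satisfies}\qquad\operatorname{div}Q_k=\tilde\pi_k .$$

We shall take $c_k$ decreasing, $\delta_{e_k}=6c_k$, and $\delta_e=6c_{k_n}$ for the column edges of stage $n$. Then $\delta_e\ge6c_k$ on $\Gamma_k$, so

$$c_k|Q_k|\le\tfrac12+c_k\|W_k\|_\infty,\qquad\int|Q_k|^2dx\le C_k\big(1+\log(1/c_k)\big),$$

where $C_k$ is independent of the numbers $c_l$. Starting from $c_0=1$, choose $c_k\le4^{-k}c_{k-1}$ so small that $12c_k<r_e$ for all edges of its stage, and

$$c_k|Q_k|\le1,\qquad c_k^2\int|Q_k|^2dx\le\varepsilon_kc_k. \tag{11}$$

This choice also gives $n\sum_{l>k}c_l\le\varepsilon_kc_k$.

Step 3. Construction of $U$ and $z_k^\pm$.

List the rooms of generation $1$, then the junctions of stage $1$ lexicographically, then the rooms of generation $2$, and so on. Every edge points forward in this list. Assign strictly increasing heights $h(v)\in[1,2]$ along the list. Take the increments so small that the rises $\gamma_e=h(\text{head})-h(\text{tail})\in(0,1]$ satisfy $\sum_{e\in\Gamma_k}\gamma_e\le\varepsilon_k$ for all $k$.

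Around each door take a layer $\Lambda_e=[-\ell_e,\ell_e]\times(-\delta_e,\delta_e)$ with $0<\ell_e<\delta_e$. Only finitely many $W_k$ have support meeting $O_e$, and these supports avoid the closure of the door. By (S), we can choose $\ell_e$ so that every $W_k$ vanishes on every layer and

$$n\sum_{e\text{ involved in }k}|\Lambda_e|/\gamma_e\le\varepsilon_kc_k. \tag{12}$$

For a function $P$ on the vertices, define a smooth function $\bar P$ on $\Omega$ by

$$\bar P=P(\text{tail})+\big(P(\text{head})-P(\text{tail})\big)\Psi(s/\ell_e)\quad\text{on }\Lambda_e,$$

and $\bar P=P(v)$ on the rest of $\Omega_v$. Let $S_k$ be the union of the $\Omega_v$ involved in move $k$. By inner regularity and (S), there is a closed subset $E$ of the plane, contained in $\Omega$ and containing the supports of all $Q_k$, such that

$$|S_k\setminus E|\le\varepsilon_k^2,\qquad n\int_{S_k\setminus E}\big(1+4|\nabla(\bar P_k^\pm/\bar h)|\big)dx\le\varepsilon_kc_k. \tag{13}$$

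Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ near $E$ and supported in $\Omega$. Define

$$U=\zeta\bar h,\qquad z_k^\pm=\zeta\bar P_k^\pm .$$

The difference $z_k^\pm-Y_k^\pm$ is bounded by $1$. It vanishes outside $S_k\setminus E$ and the involved junction cells and squares. Hence (7) holds.

Step 4. Estimate of the first term in (8).

We have $\nabla z_k^\pm=(\bar P_k^\pm/\bar h)\nabla U+U\nabla(\bar P_k^\pm/\bar h)$. By (10) and (13), the set $S_k\setminus E$ contributes at most $\varepsilon_kc_k$ to $n\int G(x,\nabla z_k^\pm)\,dx$.

On $E$, the gradient vanishes outside the layers. On $E\cap\Lambda_e$ it equals $-(\Delta/\gamma_e)\nabla U$, where $\Delta=\Delta_k^\pm(e)$. By (10), the integral of $G(x,\nabla z_k^\pm)$ over this set is at most $|\Lambda_e|/\gamma_e$ if $\Delta<0$, and at most $4\delta_e\Delta$ if $\Delta\ge0$. By Lemma 5, $\Delta>0$ occurs only for $e=e_l$ with $l\ge k$. Using (12), we get

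$$\int G(x,n\nabla z_k^\pm)\,dx\le2\varepsilon_kc_k+24c_k\kappa_k+24n\sum_{l>k}c_l\le26c_k(\kappa_k+\varepsilon_k).$$

Step 5. Estimate of the second term in (8).

Write $\xi=\nabla U(x)$ and $\sigma=-c_kQ_k(x)$. Whenever $|T(\xi)+\sigma|\le1$,

$$F^*(x,\sigma)=\frac1{\sqrt{1+|\xi|^2}}-\sqrt{1-|T(\xi)+\sigma|^2}-\sigma\cdot\xi .$$

On the support of $Q_k$ outside the layers, $\xi=0$, and so $F^*(x,\sigma)\le|\sigma|^2$.

On $E\cap\Lambda_e$ with $e\in\Gamma_k$, both $\xi$ and $Q_k=V_e$ are non-negative multiples of the unit vector along $e$. Since $|\sigma|\le1$, it follows that $|T(\xi)+\sigma|\le1$, and $F^*(x,\sigma)\le1+c_kV_e\cdot\nabla U$. Also $\int_{\Lambda_e}V_e\cdot\nabla U\,dx=\gamma_e$. On the other layers, $Q_k=0$. By (11) and (12),

$$\int F^*(x,-c_kQ_k)\,dx\le\varepsilon_kc_k+\sum_{e\in\Gamma_k}\big(|\Lambda_e|+c_k\gamma_e\big)\le3\varepsilon_kc_k .$$

Proposition 2 now applies to both $F$ and $G$.

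Step 6. The case $d>2$.

Replace the cells, the layers and $\Omega$ by their products with $(0,1)^{d-2}$. Multiply $Q_k$ by a function in $C_c^\infty((0,1)^{d-2})$ with values in $[0,1]$, so close to $1$ in $L^2$ that (7) persists. Then choose $E$ and $\zeta$ in $\mathbb R^d$. The upper bounds of Steps 4 and 5 are unchanged. $\square$

**Remark 1.** *The principal part of (3) has constant coefficients, and there is no boundary. Only the forcing term is constructed, and no bound on it is claimed. We do not know whether $f$ can be taken bounded.*

### 2.4. The Exact Criterion

**Theorem 2.** *Let $d\ge2$, let $L\in C^1(\mathbb R^d)$ be strictly convex, and let $F$ be given by (5).*

*(i) If $L$ is balanced, then for every positive $\omega\in C^\infty(\mathbb R^d)$ and every $U\in C^\infty(\mathbb R^d)$, all solutions of (1) and all sequences (2) for $\Phi_F$ converge strongly to $0$.*

*(ii) If $L$ is not balanced, there are such $\omega$ and $U$ for which $\Phi_F$ has property (W).*

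**Proof.** In case (i), the inequality $F(x,-\alpha\eta)\le F(x,\eta)$ passes to the envelope $\Phi_F$. Proposition 1 and Lemma 3 give the assertion.

We prove (ii) in five steps, by realizing the network in a medium of high contrast. This device is known from the theory of linear diffusion energies [19].

Step 1. Resistors and valves exist.

An *element* consists of vectors $\xi,\eta,\sigma$ with $\sigma\cdot\eta=1$ and a function $\Theta=\mu D_L(\xi;\cdot)$ with $\mu>0$.

For each $\kappa>0$ there is a *resistor*, meaning an element with

$$\Theta(-\kappa\eta)+\Theta^*(-\sigma)=\kappa. \tag{14}$$

Indeed, take $\xi=0$, any $\eta\ne0$ and $\sigma=-\nabla\Theta(-\kappa\eta)$. Strict convexity lets us choose $\mu$ so that $\sigma\cdot\eta=1$. Then (14) is Fenchel's equality.

For each $N\ge1$ and $\alpha\in(0,1]$ there is a *valve*, meaning an element with

$$\Theta(N\eta)\le\alpha,\qquad\Theta^*(-\sigma)\le\alpha. \tag{15}$$

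To see this, use the fact that $L$ is not balanced to find $\xi,\eta$ with

$$D_L(\xi;-\alpha\eta)>D_L(\xi;N\eta)>0 .$$

Choose $\mu$ so that $\Theta(N\eta)=\alpha$. The point $-\alpha\eta$ lies outside the closed convex set $S=\{\Theta\le\alpha\}$. By separation, some $\sigma$ satisfies $-\sigma\cdot\eta'<\alpha\,\sigma\cdot\eta$ for all $\eta'\in S$. Since $0\in S$, we may normalize $\sigma\cdot\eta=1$. If $\eta'\notin S$, then $\alpha\eta'/\Theta(\eta')\in S$, so $-\sigma\cdot\eta'\le\Theta(\eta')$. Together these bounds give $\Theta^*(-\sigma)\le\alpha$.

Step 2. Choice of the elements.

Give the row edge $e_k$ a resistor $(\Theta_k,\eta_k,\sigma_k)$ for $\kappa=\kappa_k$. Choose its *capacity* $c_k\in(0,4^{-k}]$ recursively, so small that

$$\sum_{l<k}c_l\,\Theta_l^*\Big(-\frac{c_k}{c_l}\sigma_l\Big)\le\varepsilon_kc_k,\qquad c_k\Theta_k(-k\eta_k)\le\varepsilon_kc_l\quad\text{for }l<k. \tag{16}$$

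The first condition can be met by Lemma 3(ii).

Next give every edge $e$ of stage $n$ a valve $(\Theta_e,\eta_e,\sigma_e)$ of capacity $1$, with $N=n+1$ and $\alpha=\alpha_e$. By (S), we can arrange that the $\alpha_e$ involved in move $k$ have sum at most $\varepsilon_kc_k$.

Step 3. Construction of the cells and of $Q_k$.

Place the drawing in a plane of $\mathbb R^d$. Inside a small ball about the midpoint of each edge $e$, reroute $e$ as a simple polygonal arc. For each element of $e$, the resistor first, the arc runs straight through $\nu=\nu_e$ disjoint segments of the form $[x_0,x_0+\sigma/\nu]$, in the direction $\sigma$. This is possible for large $\nu$, because finitely many disjoint oriented segments inside a ball can be threaded by a simple arc when $d\ge2$.

Near such a segment, write $x=x_0+x'+s\sigma$ with $x'\perp\eta$, so that $\nabla s=\eta$. For a small $r>0$, consider the oblique cylinders

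$$Z=\{|x'|\le r,\ 0\le s\le1/\nu\},\qquad Z'=\{|x'|<2r,\ -r<s<1/\nu+r\}.$$

Delete the segments from the drawing. What remains has one component for each vertex, together with connecting arcs between consecutive segments. Thicken all these components to a locally finite family of bounded connected open cells, with disjoint closures and with boundaries of measure zero.

The sets $Z'$ are to have disjoint closures. Inside $Z'$, the preceding cell is $\{s<0\}$, the following cell is $\{s>1/\nu\}$, and there is no other cell. Room cells of generation $n$ have volume $2^{-n}$. The other cells and the cylinders involved in move $k$ have total volume at most $\varepsilon_k^2$.

Take a smooth $\psi(x')\ge0$ supported in $\{|x'|<r\}$, with $\int_Z\psi\,dx=1/\nu$. Take $\chi\in C_c^\infty(-r,1/\nu+r)$ equal to $1$ near $[0,1/\nu]$, and put $V_Z=\chi(s)\psi(x')\sigma$. Its divergence $\chi'\psi$ has integral $1$ over the preceding cell and $-1$ over the following cell.

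As in Theorem 1, sum the $V_Z$ along $\Gamma_k$ and correct the sum inside the cells by Lemma 2. This gives a smooth, compactly supported field $Q_k$ with $\|\operatorname{div}Q_k-\pi_k\|\le\varepsilon_k$. It equals $\psi\sigma$ on the cylinders along $\Gamma_k$, and it vanishes outside these cylinders and the cells along $\Gamma_k$.

Step 4. The estimates for a discontinuous weight.

Choose a smooth $U$ whose gradient on each $Z$ is the vector $\xi$ of its element. Define $\omega_0=c\mu\psi$ on $Z$, where $c$ is the capacity of the element. Let $\omega_0$ be a positive constant on each cell and zero elsewhere. Put $F_0=\omega_0D_L(\nabla U;\cdot)$.

By Lemma 3(ii), the integral of $F_0^*(x,-c_kQ_k)$ over a cell tends to zero as the constant on that cell tends to infinity. By (S), we may choose the constants so that the cells contribute at most $\varepsilon_kc_k$.

On a cylinder, $F_0=c\psi\Theta$. So the $\nu$ cylinders of an element on $\Gamma_k$ contribute $c\,\Theta^*(-c_k\sigma/c)$ in total. Thus (14)–(16) give

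$$\int F_0^*(x,-c_kQ_k)\,dx\le c_k\kappa_k+3\varepsilon_kc_k. \tag{17}$$

Let $z_k^\pm=P_k^\pm(v)$ on the cell of each vertex $v$. Along an edge with drop $\Delta$, let $z_k^\pm$ fall by $\Delta_+/\nu$ across each resistor cylinder and rise by $\Delta_-/\nu$ across each valve cylinder. It is linear in $s$ on the cylinders and constant on the connecting cells. Column edges have no resistor, but on them $\Delta_+=0$ by Lemma 5.

This defines a compactly supported Lipschitz function, with values in $[0,1]$, on the union of the closed cells and cylinders. Extend it to $\mathbb R^d$ with the same range. Then cut it off in a neighborhood of its original support, of radius less than $1$ and so thin that (7) holds.

The gradient of $z_k^\pm$ is zero on the cells, $-\Delta_+\eta$ on resistor cylinders, and $\Delta_-\eta$ on valve cylinders. By Lemma 5 and (14)–(16),

$$\int F_0(x,n\nabla z_k^\pm)\,dx\le c_k\Theta_k(-\kappa_k\eta_k)+\sum_{l>k}c_l\Theta_l(-l\eta_l)+\sum_{e\text{ involved in }k}\alpha_e\le c_k\kappa_k+2\varepsilon_kc_k. \tag{18}$$

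Step 5. Smoothing the weight.

The function $\omega_0$ is locally bounded and continuous outside a closed null set. Hence there is a smooth $\omega>\omega_0$ such that the integral of $\omega-\omega_0$ over each unit lattice cube is as small as we please.

Since $F\ge F_0$, estimate (17) holds for $F^*$. Each function $D_L(\nabla U;n\nabla z_k^\pm)$ is bounded with compact support, and each cube meets only finitely many of these supports. So $\omega$ can be chosen to increase (18) by at most $\varepsilon_kc_k$ for every $k$. Then (8) holds, and Proposition 2 applies. $\square$

**Remark 2.** *The proof of (ii) uses the freedom to choose the weight. We do not claim that balance is necessary when $\omega\equiv1$. Theorem 1 settles that case for the area integrand.*

## 3. Applications

### 3.1. Balanced and Unbalanced Integrands

**Lemma 6.** *Let $p>1$ and $L\in C^1(\mathbb R^d)\cap C^2(\mathbb R^d\setminus\{0\})$. If the eigenvalues of $\nabla^2L(\xi)$ lie between two positive multiples of $|\xi|^{p-2}$, then $L$ is balanced.*

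**Proof.** By Taylor's formula, $D_L(\xi;\eta)$ is comparable to $|\eta|^2\int_0^1(1-t)|\xi+t\eta|^{p-2}dt$. We claim that the integral is comparable to $(|\xi|+|\eta|)^{p-2}$.

By homogeneity, assume $|\xi|+|\eta|=1$. If $|\eta|\le\frac14$, then $\frac12\le|\xi+t\eta|\le1$. Otherwise $\frac14|t-t_0|\le|\xi+t\eta|\le1$ for some $t_0\in[0,1]$. The claim follows because $p-2>-1$.

Hence $D_L(\xi;-\eta)\le CD_L(\xi;\eta)$ for some $C\ge1$. By convexity, we may take $\alpha=1/C$. $\square$

**Example 1.** *The functions $|\xi|\log(1+|\xi|)$ and $e^{|\xi|^2}$ are not balanced, so Theorem 2(ii) applies to them.*

Fix $\alpha$ and let $|\xi|=R\to\infty$. For the first function, take $\eta=2\xi/\alpha$. Then $D_L(\xi;-\alpha\eta)\ge2R\log(1+R)$, whereas $D_L(\xi;\eta)\le4R/\alpha^2$. For the second, take $\eta=-\xi$. Then $D_L(\xi;-\alpha\eta)\sim e^{(1+\alpha)^2R^2}$, whereas $D_L(\xi;\eta)\le2R^2e^{R^2}$.

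### 3.2. Applications to Capillarity Systems

Let $\Omega\subset\mathbb R^d$ be any open set. Consider the system

$$-\operatorname{div}\Big[\Big(1+\frac{|\nabla u_i|^{p_i}}{\sqrt{1+|\nabla u_i|^{2p_i}}}\Big)|\nabla u_i|^{p_i-2}\nabla u_i\Big]+\lambda_i\big(|u_i|^{q_i-2}u_i+|u_i|^{r_i-2}u_i\big)+g_iu_i=f_i,\quad i\in\mathbb N, \tag{19}$$

with zero flux on the boundary, where $p_i,q_i,r_i>1$ and $\lambda_i,g_i\ge0$. In [11], $\Omega$ is bounded, $\lambda_i>0$ and $g_i=1$. Put

$$L_i(\xi)=\frac{|\xi|^{p_i}+\sqrt{1+|\xi|^{2p_i}}}{p_i},\qquad \ell_i(u)=\lambda_i\Big(\frac{|u|^{q_i}}{q_i}+\frac{|u|^{r_i}}{r_i}\Big)+\frac{g_iu^2}2 .$$

Suppose that (19) has a solution $(U_i)$ with $U_i\in W^{1,1}_{\rm loc}(\Omega)$. Let $\Phi_i$ be the lower semicontinuous envelope in $L^2(\Omega)$ of the relative energy

$$\int_\Omega\big[D_{L_i}(\nabla U_i;\nabla w)+D_{\ell_i}(U_i;w)\big]dx,\qquad w\in L^2(\Omega)\cap W^{1,1}_{\rm loc}(\Omega).$$

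**Theorem 3.** *Under these assumptions, let $\Phi=\sum_i\Phi_i$ on the $\ell^2$-sum of copies of $L^2(\Omega)$. Then all solutions of (1) and all sequences (2) converge strongly to minimizers of $\Phi$.*

**Proof.** Put $m(s)=1+s/\sqrt{1+s^2}$ and $s=|\xi|^{p_i}$. The eigenvalues of $\nabla^2L_i(\xi)$ are among

$$m(s)|\xi|^{p_i-2}\qquad\text{and}\qquad\big((p_i-1)m(s)+p_i\,s\,m'(s)\big)|\xi|^{p_i-2}.$$

Since $1\le m\le2$ and $0\le sm'\le1$, Lemma 6 shows that $L_i$ is balanced. The same lemma applies to each power in $\ell_i$. Thus every $\Phi_i$ satisfies the hypothesis of Proposition 1.

Both (1) and (2) act componentwise, so each component converges strongly. By Lemmas 1 and 4, each component is bounded by a fixed multiple of the norms of its initial values. Dominated convergence gives convergence in the $\ell^2$-sum. $\square$

**Corollary 1.** *If a smooth equilibrium $U$ of (3) has bounded gradient, then all solutions of (1) and all sequences (2) for its energy converge strongly to $0$.*

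**Proof.** Let $L(\xi)=\sqrt{1+|\xi|^2}$. For bounded $\xi$, the function $D_L(\xi;\eta)$ is uniformly comparable to $\min\{|\eta|^2,|\eta|\}$. For $|\eta|\le1$ this follows from bounds on the Hessian. For $|\eta|\ge1$ it follows from convexity and $D_L\le2|\eta|$. Hence Proposition 1 applies, and Lemma 3 identifies the limit. $\square$

**Remark 3.** *The two operators that go by the name of capillarity behave differently. For (19), the unmodified algorithm (2) always converges strongly. For (3), it can fail to do so for generic initial values when the equilibrium has unbounded slope. The projection method of [10] converges strongly for every m-accretive mapping in a Hilbert space that has a zero point. So for the equation of Theorem 1, a correction of the kind pursued in [11] is both needed and effective.*
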